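# The Size of a Fairness Trigger for Polynomial Demographic Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness reprogramming debiases a frozen classifier by writing the same trigger into every input. Its theory assumes conditionally independent demographic features and does not say how large the trigger must be. We determine the worst-case size when the features interact.

In our setting, $n$ demographic pixels are separate from the label features, the number of groups is fixed, and the demographic logits are multilinear polynomials of fixed degree $d\ge2$. The prediction rates are Lipschitz in the demographic posterior. Each group's law is diffuse, for instance of bounded density with respect to independent centered pixels. We prove that overwriting $k$ suitably placed pixels reduces the equalized-odds gap to
$$O\Big(\min\Big\{1,\sqrt{\tfrac{n^d}{k^{d+1}\log(en/k)}}\Big\}\Big).$$
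A matching lower bound holds for all $k$ up to a constant fraction of $n$, even for random triggers and an exact Bayes posterior on four groups. The critical size is therefore $(n^d/\log n)^{1/(d+1)}$, compared with $\sqrt n$ for linear logits. A square patch can need $\Omega(n)$ pixels already at $d=2$.

## 1 Introduction

A classifier that reads group membership from its input can have very different error rates on different groups, and those who deploy it often cannot change its weights. Zhang et al. [1] proposed changing the input instead, by inserting a constant *fairness trigger*. Their Theorem 1 explains the effect. As the trigger becomes conclusive evidence for one group, the classifier assigns everyone to that group, and equalized odds [2] holds in the limit.

This explanation has two restrictions. First, the demographic features must be independent given the group, so that the trigger's evidence simply adds to the input's. Second, the theorem presumes that a strong enough trigger is available. A patch has only so many pixels, and the ablation in [1] shows that their number matters. This leads to our questions: *does a fairness trigger still exist when the features interact, and how small can it be?*

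We answer both for multilinear demographic logits of degree $d$, under the conditions of Section 3.1. Define
$$R_1(n,k)=\frac{k}{\sqrt n},\qquad R_d(n,k)=\sqrt{\frac{k^{d+1}\log(en/k)}{n^d}}\quad(d\ge2).\tag{1}$$
A constant trigger of $k$ pixels always achieves a gap of $O(1/R_d)$ (Theorem 1). In the worst case, no trigger improves on $\min\{1,1/R_d\}$ by more than a constant factor, as long as $k$ is at most a small constant fraction of $n$ (Theorem 2). A vanishing gap can thus be guaranteed exactly when $k/k_d\to\infty$, where
$$k_1=\sqrt n,\qquad k_d=(n^d/\log n)^{1/(d+1)}\quad(d\ge2).$$

We also show that the freedom to scatter the pixels is essential (Theorem 3). Two by-products are the optimal number of variables needed to make a polynomial threshold function nearly constant, and a case where a trigger works although label and group share their pixels.

## 2 Related Work

**Reprogramming and prompting.** Model reprogramming originates in [3]. Later theory treats two-layer ReLU networks [4] and the sample complexity of learning an input transformation [5]. Wolf et al. [6] bound the prompt length that steers a mixture model to one component, assuming that each sentence supplies a fixed amount of evidence in expectation. To our knowledge, no published result gives the optimal size of a fairness trigger for interacting features.

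**Restrictions of Boolean functions.** A coalition of $O(n/\log n)$ variables can nearly control any balanced Boolean function [7]. Such a coalition may look at the other variables, whereas a trigger cannot. For polynomial threshold functions, regularity lemmas [8, 9] fix few variables but may leave a function that is far from constant. The restriction lemma of Kabanets, Kane and Lu [10] yields a nearly constant function, but fixes most of the variables.

**Large values of polynomials.** Our Lemmas 3 and 4 are sparse counterparts of the mixed-norm inequality behind [11] and the junta theorem of [12]. The closest results concern discrepancy. Erdős and Spencer [13], for graphs, and Kang, Patel and Regts [14], for $d$-uniform hypergraphs, find at most $k$ vertices with imbalance of order $k^{(d+1)/2}\sqrt{\log(n/k)}$. That is the case of $\pm1$ coefficients. We need arbitrary coefficients, and must also stop the trigger from amplifying the remaining variables. Our lower bound uses random polynomials in the manner of Kahane, Salem and Zygmund [15].

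## 3 Fairness Triggers for Interacting Features

All polynomials in the pixels are multilinear. For $p(x)=\sum_U p_U\prod_{i\in U}x_i$, write $\|p\|^2=\sum_Up_U^2$. This equals $\mathbb E\,p^2$ under the uniform law on $\{\pm1\}^n$. The logistic function is denoted by $\sigma$.

### 3.1 Problem Formulation

We keep the data generation process of [1]. There is a label $Y\in\{0,1\}$ and a group $Z\in[K]$, and every pair $(y,z)$ has positive probability. The input consists of label features $X^{(y)}$ and demographic pixels $X\in[-1,1]^n$, and $X^{(y)}-Y-Z-X$ is a Markov chain. Let $P_z$ be the law of $X$ in group $z$.

The frozen classifier computes a demographic posterior
$$\pi(x)=\operatorname{softmax}(D_1(x),\dots,D_K(x))$$
and predicts $\hat Y=1$ with probability $h(X^{(y)},\pi(X))$. The posterior need not be accurate. We use three conditions.

1. *Degree $d$.* Each logit $D_z$ has degree at most $d$.
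2. *Diffuse groups.* Each $P_z$ is $B$-diffuse, meaning that $\mathbb E_{P_z}|q|\le B\|q\|$ for all $q$ of degree at most $d$.
3. *Lipschitz head.* For each $y$, the map $\varphi_y(\pi)=\mathbb E[h(X^{(y)},\pi)\mid Y=y]$ is $\Lambda$-Lipschitz in $\ell_1$.

For binary pixels, conditional independence gives $d=1$. Ising models give $d=2$, and Markov random fields with cliques of size $d$ give degree $d$.

Condition 2 holds if $P_z$ has density at most $B$ with respect to a product of centered laws on $[-1,1]$. For example, the pixels may be independent and centered in the population, while $Z$ depends on them arbitrarily and each group has probability at least $1/B$. Some such condition is necessary: if one group is all $+1$ and the other all $-1$, fewer than $n/2$ pixels cannot change the sign of $\sum_i x_i$.

We measure bias by the equalized-odds gap
$$\Delta=\max_{y,z,z'}\big|\Pr(\hat Y=1\mid y,z)-\Pr(\hat Y=1\mid y,z')\big|.$$
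This also controls the criterion of [1]. Given $Y$, the prediction can be simulated by consulting $Z$ with probability at most $\Delta$, so $\mathrm{MI}(\hat Y,Z\mid Y)\le\Delta$ bits.

### 3.2 Modifying the Input Features

A *trigger* $\tau=(S,\delta)$ consists of locations $S\subseteq[n]$ and values $\delta\in[-1,1]^S$. Its size is $|S|$. It turns $X$ into $\tilde X$ by replacing $X_S$ with $\delta$, and we write $p_\tau(x)=p(\tilde x)$. This is the patch approach of [1], with no restriction on the shape of $S$. A *random trigger* is drawn independently of the data and obeys the size bound on every draw.

### 3.3 Why Does a Small Trigger Suffice?

**Theorem 1.** *Fix $d\ge1$ and $K\ge2$. There is $C=C(d,K)$ with the following property. For all $1\le k\le n$ and all logits satisfying Condition 1, there are a constant trigger of size at most $k$ and a probability vector $\pi^*$ such that*
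$$\mathbb E_P\|\pi(\tilde X)-\pi^*\|_1\le \frac{CB}{R_d(n,k)}\qquad\text{for every $B$-diffuse law }P.$$
*Under Conditions 1–3, this trigger achieves $\Delta\le 2CB\Lambda/R_d(n,k)$. If $K=2$, its values can be taken in $\{\pm1\}$.*

Every group therefore receives nearly the error rates of the demographic-blind classifier $h(X^{(y)},\pi^*)$. The trigger depends only on the logits, so it serves all Lipschitz heads and all diffuse populations at once. The proof is in Appendix A.2, and we describe its idea here.

Zhang et al. inspect their triggers by placing them on a null input and observing a confident demographic prediction. When features interact, confidence on the null input $x=0$ is not enough. Let $s_1,s_2$ be the normalized sums of the two halves of a uniform binary image, and let the true log-odds be $(1+s_1)(1+s_2)$. Setting $k$ pixels of the first half to $1$, with $\sqrt n\ll k\ll n$, sends the log-odds on the null input to infinity. On real inputs, however, the posterior approaches the indicator of $s_2>-1$, which is still correlated with the group.

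The remedy is to take a trigger that is *as confident as possible* for its size, up to a constant factor. Enlarging the pixel budget by a constant factor raises the largest attainable logit only by a constant factor. Hence further pixels cannot move the logit by much more than its present value.

We show that this forces the remaining variation to be smaller by a factor of order $R_d$, apart from $O(k)$ influential pixels. The trigger sets those to zero.

## 4 Limits of Fairness Triggers

### 4.1 Trigger Size

**Theorem 2.** *Fix $d\ge1$. There is $c=c(d)>0$ such that, for all $1\le k\le cn$, some model with $K=4$ has the following properties.*

- *Conditions 1–3 hold with $\Lambda=1$ and an absolute constant $B$.*
- *Both $\pi$ and $h$ are exact Bayes posteriors.*
- *Every constant or random trigger of size at most $k$ leaves $\Delta\ge c\min\{1,1/R_d(n,k)\}$.*

*The same bound holds with $K=2$ when the exact logits are multiplied by $\min\{1,1/R_d(n,k)\}$.*

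Thus both the exponent and the logarithm in Theorem 1 are optimal. For $d\ge2$, the example uses disjoint pixel sets $I_1,\dots,I_d$ of size $n_0=\lfloor n/d\rfloor$ and the polynomial
$$p(x)=n_0^{-d/2}\sum_{i_1\in I_1,\dots,i_d\in I_d}g_{i_1\cdots i_d}\,x_{i_1}\cdots x_{i_d},\tag{2}$$
with independent standard Gaussian coefficients.

This example explains Eq. (1). A trigger of size $k$ contains a fraction $O((k/n)^d)$ of the monomials. The best of the $e^{O(k\log(en/k))}$ binary triggers gains $O(\sqrt{k\log(en/k)})$ standard deviations on those monomials.

### 4.2 Trigger Shape

The patches in [1] are squares, and this restriction can be costly.

**Theorem 3.** *There is an absolute $c>0$ with the following property. On a square image of $n$ pixels with even side length, some two-group model satisfies Conditions 1–3 with $d=2$, $B=2$, $\Lambda=1$ and exact Bayes posteriors, and every trigger contained in a square of at most $cn$ pixels leaves $\Delta\ge c$. In the same model, scattered triggers achieve $\Delta\to0$ whenever $k/\sqrt n\to\infty$.*

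### 4.3 Additional Results

The two bounds also settle an extremal question about Boolean functions.

**Corollary 1.** *Fix $d\ge2$ and $0<\varepsilon<1/256$, and let $n$ be large. For every polynomial $p$ of degree at most $d$, one can fix $O_{d,\varepsilon}(k_d)$ variables to $\pm1$ so that $\operatorname{sign}p$ takes a single value on at least a $1-\varepsilon$ fraction of the remaining cube. For some $p$, one must fix $\Omega_d(k_d)$ variables.*

Zhang et al. argue empirically that triggers remain useful when label and demographic features are entangled. Because $k_d$ grows with $d$, we can prove one such case: the label score is a random polynomial of higher degree on the *same* pixels.

**Corollary 2.** *Fix $K$ and $1\le d<d'$. Let $n\ge d'$ and $1\le k\le n$, and let $F$ be the polynomial (2) of degree $d'$. With probability at least $1-n^{-6}$ over $F$, the following holds for all logits of degree at most $d$ and all laws of $X$ that are $B$-diffuse for degree $d'$. The trigger of Theorem 1 satisfies*
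$$\mathbb E\|\pi(\tilde X)-\pi^*\|_1+\mathbb E|F(\tilde X)-F(X)|\le C(d',K)\,B\Big(\frac1{R_d}+R_{d'}+\sqrt{k/n}\Big).$$

In the window $k_d\ll k\ll k_{d'}$, the trigger freezes the demographic posterior and preserves the label score.

## 5 Conclusion

For polynomial demographic logits, diffuse groups and a Lipschitz head, fairness reprogramming works without conditional independence. Interactions raise the worst-case trigger size from $\sqrt n$ to $(n^d/\log n)^{1/(d+1)}$. Randomizing the trigger does not lower this order, and confining it to a square can raise it to $n$.

## References

[1] G. Zhang, Y. Zhang, Y. Zhang, W. Fan, Q. Li, S. Liu, S. Chang. Fairness reprogramming. *NeurIPS*, 2022.

[2] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[3] G. Elsayed, I. Goodfellow, J. Sohl-Dickstein. Adversarial reprogramming of neural networks. *ICLR*, 2019.

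[4] M. Englert, R. Lazić. Adversarial reprogramming revisited. *NeurIPS*, 2022.

[5] Z. Ye, P.-Y. Chen, F. Liu. On the learnability of model reprogramming: a reachability and relabeling perspective. arXiv:2611.33889.

[6] Y. Wolf, N. Wies, O. Avnery, Y. Levine, A. Shashua. Fundamental limitations of alignment in large language models. arXiv:2304.11082.

[7] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

[8] I. Ben-Eliezer, S. Lovett, A. Yadin. Polynomial threshold functions: structure, approximation and pseudorandomness. arXiv:0911.3473.

[9] I. Diakonikolas, R. Servedio, L.-Y. Tan, A. Wan. A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. arXiv:0909.4727.

[10] V. Kabanets, D. Kane, Z. Lu. A polynomial restriction lemma with applications. *STOC*, 2017.

[11] H. Bohnenblust, E. Hille. On the absolute convergence of Dirichlet series. *Ann. of Math.*, 1931.

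[12] I. Dinur, E. Friedgut, G. Kindler, R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.*, 2007.

[13] P. Erdős, J. Spencer. *Probabilistic Methods in Combinatorics*. Academic Press, 1974.

[14] R. Kang, V. Patel, G. Regts. Discrepancy and large dense monochromatic subsets. *J. Comb.*, 2019.

[15] J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

## Appendix A: Theoretical Proofs

Put $\rho=k/n$ and $L=\log(e/\rho)$. Then $R_1^2=k\rho$, and $R_j^2=k\rho^jL$ for $j\ge2$. Since $\rho L\le1$, we have $R_1\ge R_2\ge\cdots$.

Let $\Sigma_k$ be the set of vectors in $[-1,1]^n$ with at most $k$ nonzero entries, and let $M_k(p)=\max_{u\in\Sigma_k}|p(u)|$. Positive constants $c,C$ may change between lines. They depend only on the degree and on the number of groups or polynomials.

### A.1 Polynomials That Are Bounded on Sparse Inputs

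**Lemma 1.** *If $p$ has degree at most $d$, $k\ge d$, and $s\ge1$ is an integer, then $M_{sk}(p)\le(4ds+2)^dM_k(p)$.*

*Proof.* Write $u\in\Sigma_{sk}$ as $u_1+\dots+u_t$, where $t=2ds$ and the supports are disjoint and of size at most $\lfloor k/d\rfloor$. On $\{0,1\}^t$, the function $y\mapsto p(\sum_ly_lu_l)$ agrees with a multilinear polynomial of degree at most $d$.

By Möbius inversion, each coefficient of that polynomial is a signed sum of at most $2^d$ values at points of weight at most $d$. These are values of $p$ on $\Sigma_k$. There are at most $(t+1)^d$ coefficients, and $p(u)$ is their sum. ∎

**Lemma 2.** *Let $W_1,\dots,W_t$ be real matrices with $n$ columns, where $t\le k$. There is $u\in\Sigma_{64k}$ such that, for at least $t/32$ indices $b$,*
$$\|W_bu\|^2\ge\tfrac12\max\Big\{\rho\|W_b\|_F^2,\ \max_i\|W_be_i\|^2\Big\}.$$

*Proof.* Let $I$ contain the index of one longest column of each matrix. Set $\nu_i=1$ for $i\in I$ and $\nu_i=\rho$ otherwise. Independently for each $i$, let $u_i$ be a uniform sign with probability $\nu_i$ and zero otherwise.

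Fix a nonzero matrix with columns $w_i$. Put $V=\|\sum_iu_iw_i\|^2$ and $\mu=\mathbb EV=\sum_i\nu_i\|w_i\|^2$. Then $\mu$ is at least the maximum in the statement, and
$$\mathbb EV^2\le3\mu^2+\sum_i\nu_i\|w_i\|^4\le4\mu^2.$$
The Paley–Zygmund inequality gives $\Pr(V\ge\mu/2)\ge1/16$.

The expected support size is at most $2k$, so $\Pr(u\notin\Sigma_{64k})\le1/32$. Both requirements therefore hold with probability at least $1/32$ for each $b$. Average over $b$. ∎

For a tensor $T$ of order $j$ on $\mathbb R^n$, put
$$\|T\|_{(k)}=\max_{u_1,\dots,u_j\in\Sigma_k}|T(u_1,\dots,u_j)|.$$
Its *rows* are the slices $T(e_i,\cdot,\dots,\cdot)$, measured in Frobenius norm. The *mass* of a set of rows is the sum of their squared norms.

**Lemma 3.** *Let $\sqrt n\le k\le n$, and let $\theta^2$ be the mass of all but the $k$ longest rows of $T$. Then $\|T\|_{(k)}\ge cR_j\theta$.*

*Proof.* Assume $\theta>0$. If $j=1$, each of the $k$ largest entries has absolute value at least $\theta/\sqrt n$, which proves the claim. Now let $j\ge2$.

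*Reduction to a matrix.* Sort the rows by decreasing norm, and divide them into $k$ blocks by rank modulo $k$. For $1\le b\le k$ and $t\ge0$, the row of rank $b+tk$ is at least as long as every row with rank in $((t+1)k,(t+2)k]$. Hence every block has mass at least $\theta^2/k$.

View each block as a matrix whose columns are indexed by the last argument of $T$. Apply Lemma 2, substitute the resulting vector into that argument, and retain the successful blocks. After $j-2$ such steps we have an $n\times n$ matrix $A$ with between $\gamma k$ and $k$ retained blocks, each of mass at least $\beta^2$, where
$$\gamma=32^{2-j},\qquad\beta^2=(\rho/2)^{j-2}\theta^2/k.$$

A vector in $\Sigma_{sk}$ is a sum of $s$ vectors in $\Sigma_k$, so $\|A\|_{(k)}\le64^{j-2}\|T\|_{(k)}$. It suffices to find $u\in\Sigma_{68k}$ such that
$$|\langle a,u\rangle|\ge c\beta\rho\sqrt L\quad\text{for at least $ck$ rows $a$ of $A$.}\tag{3}$$
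Indeed, choosing signs on at most $k$ of those rows then gives $\|A\|_{(k)}\ge ck\beta\rho\sqrt L\ge cR_j\theta$.

*Case 1: at least $\gamma k/2$ retained blocks contain a row of squared norm at least $\rho L\beta^2$.* Apply Lemma 2 to one such row from each of these blocks. This gives (3).

Otherwise, at least $\gamma k/2$ retained blocks contain no such row. Their total mass is at least $\gamma k\beta^2/2$. Put $r^2=\gamma\rho\beta^2/4$, and call a row *good* if its norm is at least $r$. The rows that are not good have total mass at most $nr^2=\gamma k\beta^2/4$. So the number $N$ of good rows satisfies
$$N\ge\frac{\gamma k}{4\rho L}=\frac{\gamma ke^{L-1}}{4L}\ge\frac{\gamma k}4.$$
Choose $L_0\ge2$, depending only on $\gamma$, so that
$$N\ge2\cdot34^2e^{3L/4}k\qquad\text{whenever }L\ge L_0.\tag{4}$$
The threshold in (3) is a constant multiple of $r\sqrt{\rho L}$.

*Case 2: $L<L_0$.* Apply Lemma 2 to $\min\{N,k\}$ good rows. Since $L$ is bounded, this gives (3).

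*Case 3: at least $k$ good rows have an entry of absolute value at least $r\sqrt{\rho L}$.* Apply Lemma 2 to $k$ of them, using the second term of the maximum. This again gives (3).

*Case 4: none of the above.* By (4), at least $N/2$ good rows have all entries below $r\sqrt{\rho L}$ in absolute value. Let $P$ be the law under which the $u_i$ are independent, equal to $+1$ and $-1$ with probability $\rho/2$ each, and zero otherwise.

Fix one such row $a$, put $v=\sqrt\rho\,\|a\|$, and consider the event
$$E_a=\{u\in\Sigma_{68k},\ \langle a,u\rangle\ge v\sqrt L/4\}.$$
To bound $P(E_a)$ we may assume by symmetry that all $a_i\ge0$. Put $t=\sqrt L/v$, so that $ta_i\le L$.

Obtain $Q$ from $P$ by moving probability $\rho ta_i/2$ from $u_i=0$ to $u_i=1$, for each $i$. This is possible because $\rho(1+L/2)\le\rho L\le1$. Under $Q$, the variable $\langle a,u\rangle$ has mean $v\sqrt L/2$ and variance at most $v^2(1+L/2)\le v^2L$. Cantelli's inequality gives
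$$Q\big(\langle a,u\rangle\ge v\sqrt L/4\big)\ge1/17.$$

Since $k\ge\sqrt n$, we have $L\le1+\log k\le k$. The expected support size under $Q$ is therefore
$$k+\tfrac{\rho t}2\sum_ia_i\le k+\tfrac12\sqrt{Lk}\le2k.$$
Markov's inequality now yields $Q(E_a)\ge1/34$.

Finally, since $\rho\le1/2$,
$$\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=\prod_i\Big[1+\Big(\frac{\rho ta_i}2\Big)^2\Big(\frac2\rho+\frac1{1-\rho}\Big)\Big]\le e^{\frac34\rho t^2\|a\|^2}=e^{3L/4}.$$
By Cauchy–Schwarz, $P(E_a)\ge34^{-2}e^{-3L/4}$. Summing over the rows and using (4) gives $\sum_aP(E_a)\ge k$. Some $u$ thus lies in at least $k$ of these events. As $v\ge r\sqrt\rho$, this proves (3). ∎

**Lemma 4.** *Let $p$ have degree at most $d$, and let $\max\{d,\sqrt n\}\le k\le n$. There is $J\subseteq[n]$ with $|J|\le dk$ and*
$$\sum_{U\not\subseteq J}p_U^2\le\big(CM_k(p)/R_d\big)^2.$$

*Proof.* Let $p_j$ be the homogeneous part of degree $j\ge1$. For $u\in\Sigma_k$, the number $p_j(u)$ is a coefficient of $t\mapsto p(tu)$, which is bounded by $M_k(p)$ on $[-1,1]$. Hence $M_k(p_j)\le CM_k(p)$.

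Let $T$ be the symmetric tensor with $T(u,\dots,u)=p_j(u)$. With independent uniform signs $\epsilon_l$, polarization gives
$$T(u_1,\dots,u_j)=\frac{j^j}{j!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_j\,p_j\Big(\frac1j\sum_l\epsilon_lu_l\Big)\Big].$$
For $u_l\in\Sigma_k$, the argument of $p_j$ lies in $\Sigma_{jk}$. Lemma 1 therefore gives $\|T\|_{(k)}\le CM_k(p)$.

Row $i$ of $T$ has squared norm $(j\cdot j!)^{-1}\sum_{U\ni i,\,|U|=j}p_U^2$. Let $J_j$ index the $k$ longest rows. By Lemma 3,
$$\sum_{|U|=j,\ U\not\subseteq J_j}p_U^2\le j\cdot j!\,\theta^2\le\big(CM_k(p)/R_j\big)^2.$$
Take $J=\bigcup_jJ_j$ and use $R_j\ge R_d$. ∎

### A.2 Proof of Theorem 1

**Lemma 5.** *Fix $d,m\ge1$, and suppose $R_d(n,k)\ge2md(d+1)$. For any polynomials $p^1,\dots,p^m$ of degree at most $d$, there are a trigger $\tau$ of size at most $k$ and numbers $b_l$ such that*
$$\|p^l_\tau-b_l\|\le C|b_l|/R_d(n,k)\qquad(1\le l\le m).$$
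*If $m=1$, the trigger values can be taken in $\{\pm1\}$.*

*Proof.* Zero polynomials satisfy the claim with $b_l=0$, so assume there are none. Put $k_0=\lfloor k/(m(d+1))\rfloor$. Since $R_d\le k/\sqrt n$, we have $k_0\ge d\sqrt n$. Also $R_d(n,k_0)\ge cR_d(n,k)$. Let $u^l\in\Sigma_{k_0}$ attain $M^l=M_{k_0}(p^l)$, which is positive by Lemma 1.

*A common near-maximizer.* On the probability simplex in $\mathbb R^m$, define $f_l(\alpha)=p^l(\sum_t\alpha_tu^t)$. Then $\|f_l\|_\infty\ge M^l$.

Polynomial functions of degree at most $d$ on the simplex form a finite-dimensional space, and a product of nonzero ones is nonzero. Compactness of the unit sphere therefore gives $\|\prod_lf_l\|_\infty\ge c\prod_l\|f_l\|_\infty$. At a point attaining the left side, each $|f_l|$ is at least $c\|f_l\|_\infty$. We obtain $u\in\Sigma_{mk_0}$ with
$$|p^l(u)|\ge cM^l\quad\text{for all }l.$$

*Removing the influential pixels.* Let $S_0$ be the support of $u$, and obtain $q^l$ from $p^l$ by fixing $x_{S_0}=u_{S_0}$. Its constant term is $p^l(u)$. By Lemma 1,
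$$M_{k_0}(q^l)\le M_{(m+1)k_0}(p^l)\le CM^l\le C|p^l(u)|.$$
Lemma 4 gives sets $J_l$ of size at most $dk_0$, which we may take disjoint from $S_0$, such that
$$\sum_{U\not\subseteq J_l}(q^l_U)^2\le\big(C|p^l(u)|/R_d(n,k)\big)^2.\tag{5}$$

Let $\tau$ write $u$ on $S_0$ and zero on $\bigcup_lJ_l$. Its size is at most $m(d+1)k_0\le k$. Every nonconstant monomial of $q^l$ that survives is counted in (5). This proves the claim with $b_l=p^l(u)$.

*Binary values for $m=1$.* By multilinearity we may take $u=u^1\in\{0,\pm1\}^n$. Write independent uniform signs on $J_1$ instead of zeros, and let $b$ be the constant term of $p^1_\tau$. Then $\mathbb E\|p^1_\tau-b\|^2$ is the left side of (5), while
$$\mathbb Eb^2=\sum_{U\subseteq J_1}(q^1_U)^2\ge p^1(u)^2.$$
Hence $\mathbb E\big[\|p^1_\tau-b\|^2-(C/R_d)^2b^2\big]\le0$, and some choice of signs works. ∎

*Proof of Theorem 1.* Let $m=\binom K2$. Any diffuseness constant satisfies $B\ge1$. So if $R_d<2md(d+1)$, the claim is trivial for large $C$.

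Otherwise apply Lemma 5 to the differences $D_z-D_{z'}$. In both constructions, $b_{zz'}$ is the constant term of $(D_z-D_{z'})_\tau$, that is, its value on the triggered null input. Let $\pi^*$ be the posterior on that input. Write $(D_z-D_{z'})_\tau=b_{zz'}+r_{zz'}$, and put
$$\eta(x)=\max_{z\ne z'}|r_{zz'}(x)|/|b_{zz'}|,$$
with $0/0=0$. Lemma 5 and diffuseness give $\mathbb E_P\,\eta\le CB/R_d$.

We claim that $\|\pi(\tilde x)-\pi^*\|_1\le K^2\eta(x)$. This is immediate if $\eta\ge1/2$. Otherwise, interpolate linearly between the two logit vectors, and let $\pi(t)$ be the softmax along the way. Each logit difference stays at least $|b_{zz'}|/2$ in absolute value, so $\pi_z(t)\pi_{z'}(t)\le e^{-|b_{zz'}|/2}$. Therefore
$$|\dot\pi_z|=\Big|\sum_{z'\neq z}\pi_z\pi_{z'}r_{zz'}\Big|\le\eta\sum_{z'\neq z}|b_{zz'}|e^{-|b_{zz'}|/2}\le K\eta.$$
Integrating and summing over $z$ proves the claim, and with it the first bound.

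By the Markov property, $\Pr(\hat Y=1\mid y,z)=\mathbb E_{P_z}\varphi_y(\pi(\tilde X))$. This is within $CB\Lambda/R_d$ of $\varphi_y(\pi^*)$, which does not depend on $z$. ∎

### A.3 Proofs of Theorems 2 and 3

Expectations over $x$ are now uniform on $\{\pm1\}^n$. For a polynomial $p$ with no constant term, write
$$p_\tau=p+b_\tau+r_\tau,$$
where $b_\tau$ is the constant term of $p_\tau$. We use Gaussian concentration in the following form: an $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t\ell$ with probability at most $e^{-t^2/2}$.

**Lemma 6.** *Let $n\ge d\ge2$ and $1\le k\le n$. With probability at least $1-n^{-6}$, the polynomial (2) satisfies*
$$|b_\tau|\le CR_d,\qquad\|r_\tau\|\le C\sqrt\rho\tag{6}$$
*for all triggers of size at most $k$.*

*Proof.* For fixed $S$, both $b_\tau$ and $r_\tau$ are multilinear in $\delta$. So it suffices to treat $\delta\in\{\pm1\}^S$. There are at most $(2en/k)^k\le e^{2kL}$ such triggers. Fix one.

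The number $b_\tau$ is centered Gaussian with variance at most $(k/n_0)^d$.

The polynomial $r_\tau$ is linear in the Gaussian vector $g$. At most a fraction $k/n_0$ of the monomials meet $S$, so $\mathbb E\|r_\tau\|^2\le2k/n_0$. Each nonconstant monomial of $p_\tau$ collects at most $k^{d-1}$ coefficients, and different monomials collect disjoint sets of coefficients. Hence $g\mapsto\|r_\tau\|$ is Lipschitz with constant at most $2\sqrt{k^{d-1}/n_0^d}$.

Take $t=4\sqrt{kL}$. Except with probability $3e^{-8kL}$,
$$|b_\tau|\le C\sqrt{k\rho^dL},\qquad\|r_\tau\|\le C\sqrt\rho+C\sqrt{\rho^dL}\le C\sqrt\rho.$$
The union bound gives failure probability at most $3e^{-6kL}\le n^{-6}$, since $kL\ge1+\log n$. ∎

Call $p$ *balanced* if $p(x)$ has a symmetric law, $\|p\|\le2$, and $\mathbb E|p|\ge1/2$. By Cauchy–Schwarz, a balanced polynomial satisfies
$$\Pr(|p|\ge1/4)\ge1/64.\tag{7}$$

For every $d$ and all large $n$, there is a balanced $p$ satisfying (6). For $d=1$, take $p=n^{-1/2}\sum_ix_i$. Here $\mathbb Ep^4\le3$ gives $\mathbb E|p|\ge1/\sqrt3$, and (6) is immediate.

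For $d\ge2$, use (2). Negating the pixels in $I_1$ negates $p$, and Markov's inequality gives $\|p\|\le2$ with probability at least $3/4$. The function $g\mapsto\mathbb E_x|p|$ has mean $\sqrt{2/\pi}$ and Lipschitz constant at most $n_0^{-d/2}$, so it exceeds $1/2$ with probability tending to one. Lemma 6 supplies (6).

**Lemma 7.** *For every $b_0>0$ there is $c_0>0$ with the following property. If $p$ is balanced, $0<\lambda\le1$ and $|\lambda b_\tau|\le b_0$, then*
$$\mathbb E\big[2\tanh(p/2)\,\sigma(\lambda p_\tau)\big]\ge\lambda\big(c_0-\|r_\tau\|/2\big).$$

*Proof.* Since $\sigma$ is $1/4$-Lipschitz, deleting $r_\tau$ changes the left side by at most $\lambda\|r_\tau\|/2$. By symmetry, what remains equals
$$\mathbb E\Big[\tanh(|p|/2)\big(\sigma(\lambda b_\tau+\lambda|p|)-\sigma(\lambda b_\tau-\lambda|p|)\big)\Big].$$
The integrand is nonnegative. When $|p|\ge1/4$, it is at least $\frac\lambda2\tanh(1/8)\,\sigma'(b_0+1)$. Apply (7). ∎

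*Proof of Theorem 2.* For small $c$, the condition $1\le k\le cn$ makes $n$ large. Take a balanced $p$ satisfying (6), and put $\lambda=\min\{1,1/R_d\}$. Generate the data as follows.

1. Draw $X$ uniformly from $\{\pm1\}^n$.
2. Given $X$, draw independent bits $Z_1,Z_2$ with means $\sigma(p(X))$ and $\sigma(\lambda p(X))$. Set $Z=(Z_1,Z_2)$.
3. Draw $Y$ with mean $\frac14+\frac12Z_2$.
4. Let $X^{(y)}$ reveal $Y$ with probability $1/2$ and be blank otherwise.

The exact logits are $D_z=(z_1+\lambda z_2)p$, so Condition 1 holds. Each group has probability at least $\frac34\sigma(-4)^2$, because $\Pr(|p|\le4)\ge3/4$. Its law thus has bounded density with respect to the uniform law, which gives Condition 2.

The Bayes posterior of the label equals $Y$ when $Y$ is revealed and $\frac14+\frac12\sigma(\lambda p)$ otherwise. Hence
$$\varphi_y(\pi)=\tfrac y2+\tfrac18+\tfrac14(\pi_{01}+\pi_{11}),$$
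which gives Condition 3.

The laws of $X$ given $Z_1=1$ and $Z_1=0$ have densities $2\sigma(p)$ and $2\sigma(-p)$, whose difference is $2\tanh(p/2)$. Both laws are mixtures of the $P_z$. Therefore
$$\Delta\ge\tfrac14\,\mathbb E_\tau\mathbb E_x\big[2\tanh(p/2)\,\sigma(\lambda p_\tau)\big],\tag{8}$$
where the outer expectation is over the trigger if it is random.

By (6), we have $|\lambda b_\tau|\le C$ and $\|r_\tau\|\le C\sqrt\rho$ for every admissible $\tau$. Lemma 7 gives $\Delta\ge\lambda c_0/8$ once $\rho$ is below a constant depending on $d$.

For $K=2$, let $Z=Z_1$, let $Y$ have mean $\frac14+\frac12Z_1$, and give the classifier the log-odds $\lambda p$. Then (8) holds unchanged, and $B=2$. ∎

*Proof of Theorem 3.* Pair each pixel $i$ in the top half with the pixel $i'$ that lies half the image height below it. Put
$$p=(n/2)^{-1/2}\sum_ix_ix_{i'}.$$
This is a normalized sum of independent signs, so it is balanced. Use the two-group model above with $\lambda=1$.

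A square of $k\le n/4$ pixels contains no complete pair. Every trigger inside it has $b_\tau=0$ and $\|r_\tau\|^2\le4k/n$. Eq. (8) and Lemma 7 give the lower bound.

Now set $\lfloor k/2\rfloor$ complete pairs to $1$. Then $p_\tau$ is the constant $\lfloor k/2\rfloor/\sqrt{n/2}$ plus a polynomial of norm at most $1$. If $k/\sqrt n\to\infty$, the posterior $\sigma(p_\tau)$ tends to $1$ in probability in both groups, so $\Delta\to0$. ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* For fixed $s>0$ and $k=\lfloor sk_d\rfloor$, we have $R_d^2\to s^{d+1}/(d+1)$ and $\rho\to0$.

For the upper bound, take $s$ large and apply the binary case of Lemma 5. If $b=0$, then $p_\tau$ vanishes identically. Otherwise Chebyshev's inequality gives
$$\Pr(\operatorname{sign}p_\tau\ne\operatorname{sign}b)\le(C/R_d)^2\le\varepsilon.$$

For the lower bound, take $s$ small and a balanced $p$ satisfying (6). Then $\|p_\tau-p\|\le1/64$ for all triggers of size at most $k$, so $\Pr(|p_\tau-p|\ge1/4)\le1/256$. By (7), each of the events $p\ge1/4$ and $p\le-1/4$ has probability at least $1/128$. Thus $p_\tau$ takes each sign with probability at least $1/256$. ∎

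*Proof of Corollary 2.* The event of Lemma 6 for $F$ covers all triggers of size at most $k$, including those chosen after seeing $F$. On this event,
$$\mathbb E|F(\tilde X)-F(X)|\le B\|F_\tau-F\|\le CB(R_{d'}+\sqrt\rho).$$
Add the bound of Theorem 1. ∎

## Appendix B: Limitations

Theorem 1 is an existence result. We do not claim that the min-max training of [1] finds this trigger, and the constants depend on $d$ and $K$. For $K\ge3$, the construction uses pixel values inside $[-1,1]$ even when the data are binary.

Polynomial logits and diffuse groups are modeling assumptions that we have not tested on real networks or images. Accuracy is guaranteed only relative to the blind classifier $h(X^{(y)},\pi^*)$. Shared label and demographic pixels are covered only in the setting of Corollary 2, and demographic parity is not addressed.
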